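# SHARP THRESHOLDS FOR THE RELAXATION TIME OF SPIKE-AND-SLAB SAMPLERS WITH A LAPLACE SLAB

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Markov chains for the spike-and-slab posterior of a Gaussian linear regression, and for its forward-backward envelope, with no cap on the model size. There are $p$ variables, polynomially many observations, and $s=p^{o(1)}$ strong signals. The variance $\sigma^2$ is known, the prior inclusion probability is $p^{-(1+u)}$, and the Laplace slab has rate $\rho\sim r\sqrt{2n\log p}/\sigma$ with $r>0$. Over designs with irrepresentability constant at most $\iota<1$, the worst-case relaxation time of the add-delete sampler has three phases, governed by $\kappa=4\sqrt{1+u}\,(1-\iota)r$. It is $(1+o(1))p$ if $\kappa>1+4\iota(1+u)$, it is $p^{\Theta(s)}$ if $1<\kappa<1+4\iota(1+u)$, and it is $\exp(\min(n,p^{1-\kappa})p^{o(1)})$ if $\kappa<1$. When $\iota>0$ the lower bounds assume $s\to\infty$. The two-block Gibbs sampler of the envelope has the same phases up to polynomial factors, provided its regularization parameter is at least inverse polynomial. At the slab rate used by Atchadé and Bhattacharyya (2018), a data-dependent start without false negatives can trap their sampler for $\exp(\min(n,p)^{1-\epsilon})$ steps, even with one signal and zero coherence.

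## 1. Introduction

Suppose that $Z\sim\mathbf N(X\theta_\star,\sigma^2I_n)$ is observed, where $X\in\mathbb R^{n\times p}$ and $\theta_\star$ is sparse. A model is a subset $\delta$ of $\{1,\dots,p\}$, and $\Delta$ is the set of all $2^p$ models. The prior includes each variable independently with probability $q$. Included coefficients have density $(\rho/2)e^{-\rho|t|}$, and the others are zero. Write $\Pi_0$ for the posterior given $Z=z$. Its statistical behavior is well understood (Castillo et al. (2015)).

To ease computation, Atchadé (2015) replaced $\Pi_0$ by its forward-backward envelope. With $f(\theta)=\|z-X\theta\|_2^2/(2\sigma^2)$ and $\gamma>0$, set
$$h_\gamma(\delta,\theta)=\min_{\operatorname{supp}(v)\subseteq\delta}\Big[f(\theta)+\langle\nabla f(\theta),v-\theta\rangle+\rho\|v\|_1+\frac{\|v-\theta\|_2^2}{2\gamma}\Big],$$
$$\Pi_\gamma(\delta,d\theta)\propto\Big(\frac q{1-q}\,\frac\rho2\sqrt{2\pi\gamma}\Big)^{|\delta|}e^{-h_\gamma(\delta,\theta)}d\theta .\tag{1}$$

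Atchadé and Bhattacharyya (2018), henceforth AB, bound the mixing time of a Metropolis-within-Gibbs sampler for $\Pi_\gamma$. Their Theorem 15 takes $\rho=(4/\sigma)\sqrt{n/\log p}$, and requires a start with no false negatives and $O(1)$ false positives. The bound deteriorates with the coherence
$$\mathcal C(X)=\max_{j\in S}\|X_{S^c}'X_j\|_2/\sqrt n,\qquad S=\operatorname{supp}(\theta_\star).$$
Their simulations show slow mixing under poor starts and under high coherence. They suggest that integrating out $\theta$ may be why the sampler of Yang et al. (2016) is insensitive to its start.

We ask when the conditions on the start can be removed. The answer depends on the slab rate $\rho$, and is the same whether or not $\theta$ is integrated out.

### 1.1. Main contributions

We measure coherence by the irrepresentability constant (Zhao and Yu (2006); Wainwright (2009)),
$$\iota(X)=\max_{j\notin S}\|(X_S'X_S)^{-1}X_S'X_j\|_1 .$$
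Let $q=p^{-(1+u)}$, $n=p^{\nu+o(1)}$ and $s=|S|=p^{o(1)}$. Suppose that $\sigma\rho/\sqrt{2n\log p}\to r>0$ and that the signals are strong. For $\iota\in[0,1)$ define
$$\kappa=4\sqrt{1+u}\,(1-\iota)\,r,\qquad \kappa_1=1+4\iota(1+u).\tag{2}$$
Theorems 4 and 6 determine the relaxation time of the add-delete sampler in the worst case over designs with $\iota(X)\le\iota$. For $\iota>0$ the lower bounds need $s\to\infty$.

| Range | Worst-case relaxation time | Trap in the extremal example |
|---|---|---|
| $\kappa>\kappa_1$ | $(1+o(1))\,p$ | none |
| $1<\kappa<\kappa_1$ | $p^{\Theta(s)}$ | omits every true variable |
| $0<\kappa<1$ | $\exp\big(p^{\min(\nu,1-\kappa)+o(1)}\big)$ | contains every true variable |

The posterior concentrates on $S$ in all three phases (Theorem 2). The upper bounds assume nothing about correlations among the inactive columns. For $\iota=0$ there is a single threshold,
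$$\rho_c=\frac1\sigma\sqrt{\frac{n\log p}{8(1+u)}},$$
which is below the universal Lasso penalty by a factor $4\sqrt{1+u}$. The lower bounds also cover $r=0$, the tuning of AB (Corollary 7).

The closest earlier result is that of Yang et al. (2016). They prove polynomial worst-case mixing for a $g$-prior with swap moves, a cap on the model size, and a sparse eigenvalue condition up to the cap. They also show by example that mixing can be exponentially slow without the cap. Zhou et al. (2022) and Chang and Zhou (2024) sharpen the bounds on the capped space. On the full space, Atchadé (2021), Jiang (2023) and Chang and Zhou (2024) rely on a warm start. Montanari and Wu (2024) and Kumar et al. (2025, 2026) design other algorithms, which need no signal condition but use random or restricted isometry designs. To our knowledge, none of the thresholds above was known, nor was an asymptotically exact spectral gap on the full model space for $p\gg n$.

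Two ideas give the exact constants. Path arguments typically need each model to have a neighbor that is $p$ times more likely, which loses the threshold. We prove instead that *sets* of models expand, by trading their entropy against their ability to fit noise. For the lower bound, the inactive columns are given a low-rank component, and we find a set of noise-correlated columns on which that component cancels.

### 1.2. Outline of the paper

Section 2 gives the assumptions and the selection result. Section 3 describes the samplers and states the bounds, which are proved in Section 4. The remaining proofs are in the appendices.

### 1.3. Notation

We write $N=S^c$, and $\delta+j$, $\delta-j$ for adding and deleting $j$. The Hamming distance between models is $|\delta\triangle\delta'|$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. The Gaussian density is $\phi(\cdot;\text{mean},\text{covariance})$. Limits are as $p\to\infty$, inequalities are asserted for large $p$, and "w.h.p." means with probability tending to one. The constant $C$ does not depend on $p$ and may change between lines.

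## 2. Model selection properties of $\Pi_\gamma$

**H1.** $Z=X\theta_\star+\sigma\varepsilon$ with $\varepsilon\sim\mathbf N(0,I_n)$ and $\sigma$ a known constant. The design is non-random and $\|X_j\|_2^2=n$ for all $j$. Moreover $\log n/\log p\to\nu\in(0,\infty)$, $s\ge1$ and $\log s=o(\log p)$.

**H2.** $q=p^{-(1+u)}$ for a fixed $u>0$, and
$$\frac{\sigma\rho}{\sqrt{2n\log p}}\to r\in[0,\infty),\qquad\frac{\sigma\rho}{\sqrt n}\ge\frac1{\log p},\qquad0\le\gamma<\frac{\sigma^2}{\lambda_{\max}(X'X)}.$$

**H3.** $G=X_S'X_S/n$ is invertible, $\iota(X)\le\iota$ for a fixed $\iota\in[0,1)$, and $\theta_{\min}=\min_{j\in S}|\theta_{\star j}|$ satisfies
$$\frac{\theta_{\min}}{\sigma\|G^{-1}\|_\infty}\sqrt{\frac n{\log p}}\to\infty .$$

**Remark 1.** For larger $\gamma$ the term $\delta=\emptyset$ of (1) is not integrable, so H2 covers every $\gamma$ for which $\Pi_\gamma$ exists. If $\lambda_{\min}(G)$ is bounded below, the signal condition (24) of AB implies ours. Their coherence controls ours, since $\iota(X)\le s\,\mathcal C(X)/(\sqrt n\,\lambda_{\min}(G))$. For a normalized i.i.d. Gaussian design, $\mathcal C(X)$ is of order $\sqrt p$, whereas $\iota(X)\le C(s+\sqrt{s\log p})/\sqrt n\to0$ w.h.p. $\square$

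Let $\pi$ be the marginal law of $\delta$ under $\Pi_\gamma$, including the exact case $\gamma=0$.

**Theorem 2.** *Assume H1–H3, with $r>0$ or $\iota=0$. Then $\pi(S)\to1$ in probability.*

*Proof.* See Appendix A. $\square$

## 3. Markov chain Monte Carlo computation

### 3.1. Two samplers

**Algorithm 1** (add-delete). From $\delta$, flip a uniformly chosen variable to obtain $\delta'$. Accept with probability $\min(1,\pi(\delta')/\pi(\delta))$.

**Algorithm 2** (two blocks, $\gamma>0$). From $(\delta,\theta)$, draw $\delta'\sim\Pi_\gamma(\cdot\mid\theta)$ and then $\theta'\sim K_{\delta'}(\theta,\cdot)$. Each $K_\delta$ is a Markov kernel that preserves $\Pi_\gamma(\cdot\mid\delta)$.

The sampler of AB is a lazy version of Algorithm 2. When every $K_\delta$ is an exact draw we call Algorithm 2 the Gibbs sampler. Its successive models then form a reversible chain.

For $\varphi:\Delta\to\mathbb R$ put
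$$\mathcal E(\varphi)=\sum_\delta\sum_{j\notin\delta}\min\big(\pi(\delta),\pi(\delta+j)\big)\big(\varphi(\delta+j)-\varphi(\delta)\big)^2,\qquad\mathcal E_G(\varphi)=\mathbb E_{\Pi_\gamma}\operatorname{Var}(\varphi(\delta)\mid\theta).$$
The relaxation times (inverse spectral gaps) of Algorithm 1 and of the Gibbs sampler are
$$\tau=\sup_\varphi\frac{p\operatorname{Var}_\pi(\varphi)}{\mathcal E(\varphi)},\qquad\tau_G=\sup_\varphi\frac{\operatorname{Var}_\pi(\varphi)}{\mathcal E_G(\varphi)}.$$

**Proposition 3.** *Let $0<\gamma<\sigma^2/\lambda_{\max}(X'X)$, and define $\alpha$ by $\frac\alpha{1-\alpha}=\frac q{1-q}\rho\sqrt{\pi\gamma/2}$. Then $(\alpha/p)\mathcal E\le\mathcal E_G\le\mathcal E$. In particular $\tau/p\le\tau_G\le\tau/\alpha$.*

*Proof.* See Appendix B. $\square$

So $\tau$ and $\tau_G$ agree up to polynomial factors whenever $\gamma\ge p^{-O(1)}$.

### 3.2. Upper bounds

**Theorem 4.** *Assume H1–H3 with $r>0$, and define $\kappa,\kappa_1$ by (2). Each of the following holds w.h.p.*

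1. *If $\kappa>\kappa_1$, then $\tau=(1+o(1))p$.*
2. *If $\kappa>1$, then $\tau\le p^{Cs}$, where $C$ depends only on $u$.*
3. *For any fixed $\beta>\min(\nu,(1-\kappa)_+)$, we have $\tau\le\exp(p^\beta)$.*

*Proof.* See Section 4.2. $\square$

**Remark 5.** The Gibbs sampler has non-negative spectrum. From any model $\delta$, its total variation error after $t$ steps is therefore at most $\pi(\delta)^{-1/2}e^{-t/\tau_G}$. By (4) and Lemma 9 below,
$$-\log\pi(\delta)\le\frac{\|z\|_2^2}{2\sigma^2}+(2+u)|\delta|\log p+1 .$$
Part 1 thus gives polynomial mixing from every model, if $1/\gamma$ and $\|z\|_2$ are polynomially bounded. These upper bounds concern exact draws of $\theta$ from its log-concave conditional law. We make no such claim for the particular kernels $K_\delta$ of AB. $\square$

### 3.3. Lower bounds

**Theorem 6.** *Fix $\iota\in[0,1)$ and sequences $n,s,q,\rho$ as in H1–H2. Suppose that one of the following holds.*

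1. *$1<\kappa<\kappa_1$ and $s\to\infty$. Set $K=p^{c_\star s}$ for a small enough constant $c_\star>0$.*
2. *$\kappa<1$, and either $s\to\infty$ or $\iota=0$. Set $K=\exp(p^\beta)$, for any fixed $\beta\in(0,\min(\nu,1-\kappa))$.*

*Then there are $X,\theta_\star$ satisfying H1 and H3, with $G=I$, for which the following is true. W.h.p. there is a data-dependent model $\delta_0$, disjoint from $S$ in case 1 and containing $S$ in case 2, such that for every $\gamma$ allowed by H2:*

*(a) $\tau\ge K$, and $\tau_G\ge K$ if $\gamma>0$.*

*(b) Any $\pi$-invariant chain that starts at $\delta_0$ and changes $O(1)$ variables per step stays at total variation distance $1-o(1)$ from its target up to time $K$.*

*(c) If $\gamma>0$, the same holds for Algorithm 2, lazy or not, with arbitrary kernels $K_\delta$, started from $\delta_0$ and $\theta\sim\Pi_\gamma(\cdot\mid\delta_0)$.*

*Proof.* See Section 4.3. $\square$

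**Corollary 7.** *Take $s=1$, $\rho=(4/\sigma)\sqrt{n/\log p}$, and $n,q$ as in H1–H2. Let the signal satisfy $\theta_{\star1}\sqrt{n/\log p}\to\infty$, and fix $0<\beta<\min(\nu,1)$. Conclusions (a)–(c) hold with $K=\exp(p^\beta)$ and $\delta_0\supseteq S$, for a design with the following properties. It has $\mathcal C(X)=0$, it satisfies the restricted eigenvalue assumption H7 of AB, and $\|Xv\|_2^2=(1+o(1))n\|v\|_2^2$ uniformly over vectors with at most $p^\beta$ non-zero entries.*

*Proof.* See Appendix C. $\square$

Hence no improvement of the $\theta$-update, and no assumption on $\mathcal C(X)$, extends the result of AB to all starts without false negatives.

## 4. Proofs of Theorem 4 and Theorem 6

### 4.1. Some preliminary results

Replace $(X,z,\theta,\rho,\gamma)$ by $(X/\sqrt n,\ z/\sigma,\ \sqrt n\theta/\sigma,\ \sigma\rho/\sqrt n,\ n\gamma/\sigma^2)$. From now on $\sigma=1$, the columns have unit norm, and $\gamma<1$. Put
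$$L=\log p,\quad\lambda=\sqrt{2L},\quad a=\sqrt{1+u},\quad\bar q=\frac q{1-q},\quad R=16(1+\rho).$$
Then $\rho=(r+o(1))\lambda$ and $\bar q\rho=p^{-a^2+o(1)}$. All error terms below are uniform in $\gamma$ and in the models involved.

Let $\gamma>0$. Define $\psi_0(x)=x^2/(2\gamma)$ and $\psi_1(x)=\min_t[\rho|t|+(t-x)^2/(2\gamma)]$. Make the change of variables $w=\theta+\gamma X'(z-X\theta)$, whose Jacobian is constant, and set $\Sigma=I-\gamma XX'$. Completing the square and using $z-Xw=\Sigma(z-X\theta)$ gives
$$h_\gamma(\delta,\theta)=\tfrac12(z-Xw)'\Sigma^{-1}(z-Xw)+\sum_{j\in\delta}\psi_1(w_j)+\sum_{j\notin\delta}\psi_0(w_j).$$
So $(\delta,w)$ has density proportional to
$$\phi(z;Xw,\Sigma)\prod_{j\in\delta}\frac{\bar q\rho}2e^{-\psi_1(w_j)}\prod_{j\notin\delta}\phi(w_j;0,\gamma).\tag{3}$$

Let $M_\delta(z)$ be the integral of (3) over $w$, so that $\pi(\delta)\propto M_\delta(z)$. Let $\mathbb E_\delta$ and $\mathbb P_\delta$ refer to the law of $w$ given $\delta$. Set $v_j=w_j-\gamma\psi_1'(w_j)$ for $j\in\delta$, which is the minimizer defining $\psi_1(w_j)$, and $v_j=0$ for $j\notin\delta$. Define
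$$\bar v=\mathbb E_\delta v,\qquad\mu_j(\delta)=\mathbb E_\delta|v_j|,\qquad\hat\varepsilon_\delta=-\nabla\log M_\delta(z).$$

**Lemma 8.** *The following hold for every $z$.*

*(a) $M_\delta(z)=(\bar q\rho/2)^{|\delta|}\int_{\mathbb R^\delta}\phi(z;X_\delta w,I-\gamma X_\delta X_\delta')\,e^{-\sum_j\psi_1(w_j)}dw$.*

*(b) The function $\log M_\delta(z)+\|z\|_2^2/2$ is convex.*

*(c) $\hat\varepsilon_\delta=z-X\bar v$. For $j\in\delta$ we have $|X_j'\hat\varepsilon_\delta|\le\rho$ and $\rho\mu_j(\delta)\le1+\bar v_jX_j'\hat\varepsilon_\delta$.*

*(d) For $j\notin\delta$ let $\omega(t)=(\bar q\rho/2)e^{-\rho|t|}M_\delta(z-tX_j)$. For all $x\in[0,\infty]$,*
$$\int\omega\le M_{\delta+j}(z),\qquad M_{\delta+j}(z)\,\mathbb P_{\delta+j}(|v_j|\le x)\le R\int_{|t|\le x+1}\omega(t)\,dt .$$

*Proof.* For (a), integrate the Gaussian coordinates in (3).

For (b), $h_\gamma-\|z\|_2^2/2$ is a minimum of affine functions of $z$. Hence $M_\delta(z)e^{\|z\|_2^2/2}$ is an integral over $\theta$ of log-convex functions of $z$.

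For (c), note that $\hat\varepsilon_\delta=\Sigma^{-1}(z-X\mathbb E_\delta w)$. Integration by parts in (3) gives $X_j'\hat\varepsilon_\delta=\mathbb E_\delta\psi_1'(w_j)$ for $j\in\delta$, and the same with $\psi_0$ for $j\notin\delta$. Thus $\gamma X'\hat\varepsilon_\delta=\mathbb E_\delta w-\bar v$, which yields $\hat\varepsilon_\delta=z-X\bar v$. Also $|\psi_1'|\le\rho$.

Now let $j\in\delta$. Marginals of log-concave functions are log-concave (Prékopa (1973)), so $w_j$ has density $e^{-V-\psi_1}$ with $V$ convex. Integration by parts gives $\operatorname{Cov}(v_j,V'+\psi_1')\le1$. Since $v_j$ and $V'$ are both non-decreasing in $w_j$, we get $\operatorname{Cov}(v_j,\psi_1')\le1$. The last claim follows from $v_j\psi_1'(w_j)=\rho|v_j|$.

For (d), $M_\delta(z-tX_j)$ is obtained by replacing $\phi(w_j;0,\gamma)$ by $\phi(w_j;t,\gamma)$ in (3). With $v_j$ the minimizer defining $\psi_1(w_j)$,
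$$0\le\rho|t|+\frac{(t-w_j)^2}{2\gamma}-\psi_1(w_j)-\frac{(t-v_j)^2}{2\gamma}\le2\rho|t-v_j| .$$
So the integral of $e^{-\rho|t|}\phi(w_j;t,\gamma)$ over all $t$ is at most $e^{-\psi_1(w_j)}$. Its integral over $|t-v_j|\le\sqrt\gamma/(1+\rho)$ is at least $e^{-\psi_1(w_j)}/R$. Integrating over $w$ proves both inequalities. $\square$

The exact posterior has weights $M^0_\delta(z)=(\bar q\rho/2)^{|\delta|}\int\phi(z;X_\delta t,I)e^{-\rho\|t\|_1}dt$. Iterating (d) from the empty model gives
$$M^0_\delta\le M_\delta\le R^{|\delta|}M^0_\delta.\tag{4}$$
By (a), $M_\delta\to M^0_\delta$ as $\gamma\downarrow0$. Since our bounds are uniform in $\gamma$, it suffices to prove Theorems 2 and 4 for $\gamma>0$.

**Lemma 9.** *Uniformly in $z$:*

*(a) If $j\notin\delta$, then $M_{\delta+j}/M_\delta\ge p^{-a^2-o(1)}\exp\big(\frac12(|X_j'\hat\varepsilon_\delta|-\rho)_+^2\big)$.*

*(b) If $j\in\delta$ and $\mu_j(\delta)\le a\lambda$, then $M_\delta/M_{\delta-j}\le p^{-a^2+o(1)}\exp(\mu_j(\delta)^2/2)$.*

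*Proof.* (a) By Lemma 8(b), $M_\delta(z-tX_j)\ge M_\delta(z)\exp(tX_j'\hat\varepsilon_\delta-t^2/2)$. By symmetry assume $X_j'\hat\varepsilon_\delta\ge0$. Integrate $\omega$ over $t\ge(X_j'\hat\varepsilon_\delta-\rho)_+$, and use $\int_0^\infty e^{-\rho t-t^2/2}dt\ge1/R$.

(b) Define $\omega$ for the model $\delta-j$. Let $\eta=L^{-1/2}$ and $x=(1+\eta)\mu_j(\delta)+1$. Markov's inequality and Lemma 8(d) give $\eta M_\delta/(2R)\le\int_{-x}^x\omega$. The function $\log\omega(t)+t^2/2$ is convex on each half-line, so
$$\omega(t)\le\omega(0)^{\eta/(1+\eta)}\,\omega((1+\eta)t)^{1/(1+\eta)}\,e^{\eta t^2/2}.$$
Integrate over $[-x,x]$, and apply Hölder's inequality and $\int\omega\le M_\delta$. After rearranging,
$$M_\delta\le2x\,\omega(0)\,(2R/\eta)^{(1+\eta)/\eta}\,e^{(1+\eta)x^2/2}.$$
Here $\omega(0)=(\bar q\rho/2)M_{\delta-j}$, the next factor is $p^{o(1)}$, and $(1+\eta)x^2=\mu_j(\delta)^2+o(L)$. $\square$

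For $j\in N$ write $X_j=X_SA_j+X_j^\perp$, where $X_S'X_j^\perp=0$ and $\|A_j\|_1\le\iota$. For $T\subseteq N$, let $\chi_T$ be the norm of the projection of $\varepsilon$ on the span of $X_T^\perp$.

**Lemma 10.** *W.h.p., $\|X_S'\varepsilon\|_\infty\le\lambda$, $\|\varepsilon\|_2^2\le2n$, and*
$$\sum_{T\subseteq N,\,|T|=k}e^{\chi_T^2/2}\le(pL^2/k)^k\qquad\text{for all }k\ge1.\tag{5}$$

*Proof.* The first two claims are standard. Since $\chi_T^2$ is chi-square with at most $k$ degrees of freedom, $\mathbb E\,e^{(1-1/L)\chi_T^2/2}\le L^{k/2}$. Outside an event of probability at most $\sum_{k\ge1}L^{-k/2}$, we therefore have
$$\sum_{|T|=k}e^{(1-1/L)\chi_T^2/2}\le\binom pkL^k\qquad\text{for all }k .$$
This forces $\chi_T^2\le3kL$. Then (5) follows from $\binom pk\le(ep/k)^k$. $\square$

### 4.2. Proof of Theorem 4

We work on the event of Lemma 10. On it, Appendix A gives $\pi(S)=1-o(1)$.

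Let $T=\delta\setminus S$ and $y=X_T^\perp\bar v_T$. Summing Lemma 8(c) over $T$ gives
$$\rho\sum_{j\in T}\mu_j(\delta)\le|T|+(A_T\bar v_T)'X_S'\hat\varepsilon_\delta+y'(\varepsilon-y).$$
Since $y'(\varepsilon-y)\le\chi_T^2/4$, we obtain
$$\big(\rho-\iota\|X_S'\hat\varepsilon_\delta\|_\infty\big)\sum_{j\in T}\mu_j(\delta)\le|T|+\frac{\chi_T^2}4.\tag{6}$$

For $\mathcal D\subseteq\Delta$, let $\mathcal U(\mathcal D)$ be the set of models $\delta'$ at distance one from some $\delta\in\mathcal D$ with $\pi(\delta')>\pi(\delta)$. Define $\mathcal U^-(\mathcal D)$ in the same way, but allow only deletions of variables in $N$.

**Lemma 11.** *Fix $c_0>0$ and $\eta\in(0,u]$. Suppose that all $\delta\in\mathcal D$ have the same intersection with $S$, have $|\delta\setminus S|=k\ge1$, and satisfy $\rho-\iota\|X_S'\hat\varepsilon_\delta\|_\infty\ge c_0\lambda$. If $\log(p/k)\le(4ac_0-\eta)L$, or if $k\ge n$, then*
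$$\pi(\mathcal D)\le p^{-\eta/6}\,\pi(\mathcal U^-(\mathcal D)).$$

*Proof.* Draw $\delta$ from $Q=\pi(\cdot\mid\mathcal D)$, and let $\mathsf H$ be its Shannon entropy. Put $T=\delta\setminus S$, $x_j=\mu_j(\delta)/\lambda$ and $b=\log(p/k)/L\le1$. Jensen's inequality with (5), and then (6), give
$$\mathsf H+\tfrac12\mathbb E\chi_T^2\le(b+o(1))kL,\qquad4c_0L\sum_{j\in T}x_j\le2k+\tfrac12\chi_T^2 .$$
Under the first condition set $\Lambda=\min(4ac_0,a^2)$. Under the second set $\Lambda=a^2$, and note that $\chi_T^2\le2k$, so $\sum_Tx_j=o(k)$. In both cases $b\le\Lambda-\eta$, and
$$\frac\Lambda a\,\mathbb E\Big[\frac1k\sum_{j\in T}x_j\Big]+\frac{\mathsf H}{kL}\le\Lambda-\eta+o(1).\tag{7}$$

Independently of $\delta$, let $V$ contain each element of $N$ independently with probability $1/(kL)$. Regard $\delta$ as a binary vector, and define
$$Y=-L^{-1}\log Q(\delta_V\mid\delta_{V^c})\ge0 .$$
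As in the proof of the inequality of Han (1978), the chain rule gives $\mathsf H(\delta_V\mid\delta_{V^c})\le\sum_{j\in V}\mathsf H(\delta_j\mid\delta_1,\dots,\delta_{j-1})$ for fixed $V$. Averaging over $V$ yields $\mathbb EY\le\mathsf H/(kL^2)$.

Let $\Omega$ be the event that $T\cap V$ is a single point $J$. It is independent of $\delta$ and has probability $(1-o(1))/L$. Given $\delta$ and $\Omega$, the point $J$ is uniform on $T$. By (7),
$$\mathbb E[\Lambda x_J/a+Y\mid\Omega]\le\Lambda-\eta/2 .$$
Call $(\delta,V)$ successful if $\Omega$ occurs and $\Lambda x_J/a+Y\le\Lambda-\eta/4$. By Markov's inequality, success has probability at least $\eta/(8\Lambda L)$. Fix a value of $V$ for which its conditional probability is at least this large.

Success implies $x_J\le a$, and therefore
$$x_J^2+Y\le a^2(x_J/a+Y/\Lambda)\le a^2-\eta/4 .$$
By Lemma 9(b), a successful $\delta$ satisfies
$$\pi(\delta\setminus V)=\pi(\delta-J)\ge p^{\eta/5}p^Y\pi(\delta)=p^{\eta/5}\,\pi\{\delta'\in\mathcal D:\delta'\setminus V=\delta\setminus V\}.$$
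In particular $\delta\setminus V\in\mathcal U^-(\mathcal D)$. Summing over the distinct values of $\delta\setminus V$ gives $\pi(\mathcal U^-(\mathcal D))\ge p^{\eta/5}\,\eta\,\pi(\mathcal D)/(8\Lambda L)$. $\square$

Write $\|\cdot\|$ for the norm of $L^2(\pi)$.

**Lemma 12.** *Let $\mathcal A,\mathcal B\subseteq\Delta$, and suppose that $\pi(\mathcal D)\le\epsilon\,\pi(\mathcal U(\mathcal D)\cap\mathcal B)$ for all $\mathcal D\subseteq\mathcal A$. Then for every $\varphi$,*
$$\|\varphi1_{\mathcal A}\|\le\mathcal E(\varphi)^{1/2}+\sqrt\epsilon\,\|\varphi1_{\mathcal B}\|.$$

*Proof.* For $\delta\in\mathcal A$, let $\delta^+$ minimize $|\varphi|$ over the non-empty set $\mathcal U(\{\delta\})\cap\mathcal B$. Apply the hypothesis to $\{\delta\in\mathcal A:\varphi(\delta^+)^2>t\}$ and integrate over $t$. This gives $\sum_{\mathcal A}\pi(\delta)\varphi(\delta^+)^2\le\epsilon\|\varphi1_{\mathcal B}\|^2$. Also $\sum_{\mathcal A}\pi(\delta)(\varphi(\delta)-\varphi(\delta^+))^2\le\mathcal E(\varphi)$, because $\pi(\delta^+)>\pi(\delta)$. Conclude by the triangle inequality. $\square$

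Subtracting a constant, we may assume $\varphi(S)=0$ and bound $\operatorname{Var}_\pi(\varphi)$ by $\|\varphi\|^2$.

**Part 1.** The condition $\kappa>\kappa_1$ says that $4a(r-\iota(r+a))>1$. Choose $\eta\in(0,u]$ and $c_0<r-\iota(r+a+\eta)$ with $4ac_0\ge1+\eta$. The models $\delta\ne S$ are of two types.

First suppose that $\|X_S'\hat\varepsilon_\delta\|_\infty>\rho+(a+\eta)\lambda$. A maximizing $j\in S$ lies outside $\delta$ by Lemma 8(c), and $\pi(\delta+j)\ge p^\eta\pi(\delta)$ by Lemma 9(a). Any model arises in this way from at most $s$ others. So a family $\mathcal D$ of this type has $\pi(\mathcal D)\le sp^{-\eta}\pi(\mathcal U(\mathcal D))$.

Otherwise $\rho-\iota\|X_S'\hat\varepsilon_\delta\|_\infty\ge c_0\lambda$. If moreover $\delta\subseteq S$, then $X_S'\hat\varepsilon_\delta=G(\theta_\star-\bar v)_S+X_S'\varepsilon$, and so
$$\|\theta_\star-\bar v\|_\infty\le\|G^{-1}\|_\infty\big(\|X_S'\hat\varepsilon_\delta\|_\infty+\lambda\big).\tag{8}$$
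By H3 this is less than $\theta_{\min}$, which forces $\delta=S$. Hence every model of the second type meets $N$. Partition a family of such models according to $(\delta\cap S,|\delta\setminus S|)$. Lemma 11 applies to each class, and different classes have disjoint images under $\mathcal U^-$.

Lemma 12 therefore applies with $\mathcal A=\Delta\setminus\{S\}$, $\mathcal B=\Delta$ and $\epsilon=sp^{-\eta}+p^{-\eta/6}\to0$. It gives $\|\varphi\|^2\le(1+o(1))\mathcal E(\varphi)$, so $\tau\le(1+o(1))p$.

Conversely, take $\varphi=1\{j\in\delta\}$ with $j\in N$. Then $\mathcal E(\varphi)\le\pi(j\in\delta)$ and $\operatorname{Var}_\pi(\varphi)\ge\pi(j\in\delta)\pi(S)$. Hence $\tau\ge(1-o(1))p$.

**Parts 2 and 3.** Let $\mathcal B=\{\delta\supseteq S\}$ and $\mathcal A=\{\delta\in\mathcal B:|\delta\setminus S|\ge k_*\}$. In part 2 take $k_*=1$. In part 3 take $k_*=\lceil p^{\beta'}\rceil$, with $\min(\nu,(1-\kappa)_+)<\beta'<\beta$.

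On $\mathcal B$ we have $\|X_S'\hat\varepsilon_\delta\|_\infty\le\rho$, so any $c_0<(1-\iota)r$ is admissible in Lemma 11. With $c_0$ close to this value and $\eta$ small, that lemma covers all $k\ge k_*$. Lemma 12 then gives
$$\|\varphi1_{\mathcal A}\|\le\mathcal E(\varphi)^{1/2}+o(1)\|\varphi1_{\mathcal B}\| .$$

By Lemma 9(a), an addition multiplies $\pi$ by at least $p^{-2-u}$. Join $S$ to $\delta\in\mathcal B\setminus\mathcal A$ by additions. Since $\pi(S)\ge\pi(\delta)$, the Cauchy–Schwarz inequality gives $\pi(\delta)\varphi(\delta)^2\le k_*p^{(2+u)k_*}\mathcal E(\varphi)$. There are at most $p^{k_*}$ such models. Hence $\|\varphi1_{\mathcal B}\|^2\le p^{Ck_*}\mathcal E(\varphi)$.

Finally, join each $\delta\in\Delta$ to $\delta\cup S$ by additions. Every edge and every endpoint is used by at most $2^s$ paths. Therefore
$$\|\varphi\|^2\le2(2p^{2+u})^s\big(s\,\mathcal E(\varphi)+\|\varphi1_{\mathcal B}\|^2\big)\le p^{C(s+k_*)}\mathcal E(\varphi).$$
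This proves both parts. $\square$

### 4.3. Proof of Theorem 6

We construct a model that nearly attains equality in (6). Its false coefficients lie just above the level $a\lambda$ at which deletion stops being favorable.

**Parameters.** If $r=0$, then $\kappa=0$ for every $\iota$, and we take $\iota=0$.

- In case 1, choose $a_1\in(0,a)$ with $0<\kappa/(4a)-\iota a_1<1/(4a)$. This is possible because $1<\kappa<\kappa_1$. Put $k=\lceil s\sqrt L\rceil$, $B=0$ and $\beta=0$.
- In case 2, put $a_1=0$ and $k=\lceil p^\beta\rceil$, and take any $B$ with $B/\lambda\to+\infty$.

Set $g=\rho+a_1\lambda$ and $\tilde\rho=\rho-\iota g$. In both cases $\tilde\rho\ge0$ and $4a\lim\tilde\rho/\lambda<1-\beta$. Fix $a_2>a$, $b$ and $\eta\in(0,1/3)$ such that
$$4a_2\lim\tilde\rho/\lambda<b<1-\beta,\qquad a_1^2<(1-3\eta)a^2 .$$
Let $t=a_2\lambda$ and $z_0=\sqrt b\,\lambda$. Let $\sqrt c$ be the larger root of
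$$\sqrt c\,z_0-ct=\tilde\rho.\tag{9}$$
The discriminant is positive, and $b/(4a_2^2)\le c\le b/a_2^2<1$. Finally put
$$c'=1-c-\iota^2/s,\qquad m=\lceil kL^{3/4}\rceil,\qquad\ell=\lfloor\eta k/\sqrt L\rfloor .$$
Note that $c+c'\to1$, $\ell\to\infty$, $s\le k$, and $\ell L$ is of order $k\sqrt L$.

**The design.** Split $\mathbb R^n=\mathbb R^s\oplus\mathbb R^m\oplus\mathbb R^{n-s-m}$, and write $\varepsilon=(\varepsilon_S,\varepsilon_E,\varepsilon_W)$ accordingly. The columns in $S$ are the first $s$ coordinate vectors. For unit vectors $E_j,W_j$ to be chosen, set
$$X_j=\big(\tfrac\iota s\mathbf 1,\ \sqrt{c'}E_j,\ \sqrt c\,W_j\big)\quad(j\in N),\qquad\theta_{\star j}=B+g+\frac{\iota kt}s\quad(j\in S).$$
Then $G=I$, $\iota(X)=\iota$ and $\theta_{\min}/\lambda\to\infty$, so H1 and H3 hold. Define $\xi_j=\sqrt{c'}E_j'\varepsilon_E+\sqrt c\,W_j'\varepsilon_W$. For $T\subseteq N$ of size $k$, let $P_T=I-\mathbf 1_T\mathbf 1_T'/k$ on $\mathbb R^N$.

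**Lemma 13.** *There are deterministic matrices $E,W$ with unit columns such that, w.h.p., the following hold for some $T\subseteq N$ of size $k$.*

*(i) Any $2k$ columns of $W$ have Gram matrix within $1/L$ of the identity in operator norm.*

*(ii) $\|E\mathbf 1_T\|_2\le CL^{-3/8}\sqrt k$. Also $\big|\|Ed\|_2-\|P_Td\|_2\big|\le CL^{-1/8}\|d\|_2$ whenever $d$ has at most $\ell$ non-zero entries outside $T$.*

*(iii) $\|\xi_T-\sqrt c\,z_0\mathbf 1\|_2\le CL^{1/8}\sqrt k$.*

*(iv) $\max_j|\xi_j|\le2\lambda$, $\sum_je^{\xi_j^2/2}\le pL$, and $\|\varepsilon_S\|_2^2\le s\sqrt L$.*

*Proof.* Take all the columns to be independent normalized Gaussian vectors. By Fubini's theorem, it is enough to prove the claim w.h.p. jointly in $(E,W,\varepsilon)$.

Since $kL^3/n\to0$, (i) follows from a union bound and inequality (13) of Appendix D.

For (iv), each $\xi_j$ is $\mathbf N(0,c+c')$, so $\mathbb E[e^{\xi_j^2/2};|\xi_j|\le2\lambda]\le C\lambda$. Apply a union bound and Markov's inequality.

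Given $\varepsilon_W$, we can write $W_j'\varepsilon_W=(1+O(\sqrt{L/n}))\,\zeta_j$ w.h.p., uniformly in $j$, where the $\zeta_j$ are i.i.d. standard normal. So w.h.p. the pool
$$\mathcal P=\{j\in N:z_0\le W_j'\varepsilon_W\le z_0+2\}$$
has at least $p^{1-b-o(1)}$ elements. This exceeds $k\lceil(1+L)^{m/(2k)}\rceil=p^{\beta+o(1)}$.

The pool is independent of $E$. Lemma 15 therefore provides $T\subseteq\mathcal P$ satisfying (ii), chosen independently of $\varepsilon_E$. Then $\mathbb E\|E_T'\varepsilon_E\|_2^2=k$, and Markov's inequality gives (iii). $\square$

Take $\delta_0=T$ in case 1, and $\delta_0=S\cup T$ in case 2.

**Lemma 14.** *There is $c_2>0$ such that, on the event of Lemma 13, the shell $\mathcal S=\{\delta:\ell/2\le|\delta\triangle\delta_0|\le\ell\}$ satisfies $\pi(\mathcal S)\le p^{-c_2\ell}\pi(\delta_0)$.*

*Proof.* Let $F(\theta)=\frac12\|z-X\theta\|_2^2+\rho\|\theta\|_1$ and $\theta^0=B\mathbf 1_S+t\mathbf 1_T$. Fix $\delta\in\mathcal S$, and write
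$$D=T\setminus\delta,\qquad O=\delta\setminus(S\cup T),\qquad U=S\cap(\delta\triangle\delta_0).$$
For $\theta$ supported on $\delta$, put $d=\theta-\theta^0$ and $y=d_S+(\iota/s)(\mathbf 1'd_N)\mathbf 1$. Then
$$Xd=(y,\ \sqrt{c'}Ed_N,\ \sqrt c\,Wd_N),\qquad z-X\theta^0=\varepsilon+(g\mathbf 1,\ -\sqrt{c'}\,tE\mathbf 1_T,\ -\sqrt c\,tW\mathbf 1_T).$$

*Step 1: the linear term.* By (9), $\iota g+\sqrt c\,z_0-ct=\rho$. So (i)–(iii) give
$$\langle z-X\theta^0,Xd\rangle\le g\mathbf 1'd_S+\varepsilon_S'y+\rho\mathbf 1'd_T+\sum_{j\in O}(\iota g+\xi_j)d_j+CL^{1/8}\sqrt k\,\|d_N\|_2 .$$
The last term is at most $L^{-1/8}\|d_N\|_2^2+CkL^{3/8}$, and $kL^{3/8}=o(\ell L)$. The change in the penalty on $N$ is at least $\rho\mathbf 1'd_T+\iota g\sum_Od_j$, because $\rho\ge\iota g\ge0$. Using (i) and (ii) for the quadratic term as well,
$$F(\theta)-F(\theta^0)\ge\Psi_S+\Psi_N-o(\ell L),$$
where
$$\Psi_S=\tfrac12\|y\|_2^2-\varepsilon_S'y-g\mathbf 1'd_S+\rho\big(\|\theta_S\|_1-\|\theta^0_S\|_1\big),$$
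$$\Psi_N=\frac{1-o(1)}2\|d_N\|_2^2-\frac{c'(\mathbf 1'd_T)^2}{2k}-\sum_{j\in O}\xi_jd_j .$$

*Step 2: the inactive variables.* We have
$$\frac{(\mathbf 1'd_T)^2}k\le(1+c)\|d_{T\setminus D}\|_2^2+\Big(1+\frac1c\Big)\frac{|D|}k\|d_D\|_2^2 .$$
Here $c'(1+c)\le1-c^2$ and $|D|/k\to0$. So the coordinates in $T\setminus D$ contribute a non-negative amount to $\Psi_N$. On $D$ we have $d_j=-t$. Minimizing over $d_O$ and using $|\xi_j|\le2\lambda$,
$$\Psi_N\ge a_2^2L|D|-\tfrac12\sum_{j\in O}\xi_j^2-o(\ell L).\tag{10}$$

*Step 3: the true variables.* In case 2, $g=\rho$ and $B\ge0$. Hence $\Psi_S\ge-\|\varepsilon_S\|_2^2/2=-o(\ell L)$. Also $|U|\le s=o(\ell)$.

In case 1, $d_S=\theta_S$ is supported on $U$, and $|U|\le2\eta s$. Hence
$$\|y\|_2^2\ge\|d_S\|_2^2-(\mathbf 1'd_S)^2/s\ge(1-2\eta)\|d_S\|_2^2 .$$
With $\varepsilon_S'y\le\eta\|y\|_2^2/2+\|\varepsilon_S\|_2^2/(2\eta)$, we get
$$\Psi_S\ge\sum_{j\in U}\Big(\frac{1-3\eta}2d_j^2-a_1\lambda|d_j|\Big)-o(\ell L)\ge-\frac{a_1^2L|U|}{1-3\eta}-o(\ell L).\tag{11}$$

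*Step 4: integration and summation.* By (i) and the block form of $X$, $\det(X_\delta'X_\delta)\ge(c/2)^{|\delta|}$. The function $F(\theta)-\|X\theta\|_2^2/2$ is convex, so
$$\int_{\mathbb R^\delta}e^{-F}\le C^{|\delta|}\exp\big(-\min_{\mathbb R^\delta}F\big).$$
Jensen's inequality on the cube with center $\theta^0$ and half-width $1/(1+\rho)$ gives $\int_{\mathbb R^{\delta_0}}e^{-F}\ge R^{-|\delta_0|}e^{-F(\theta^0)}$. These volume factors, and the factor in (4), are $e^{O(k\log L)}=p^{o(\ell)}$.

The prior contributes the ratio $p^{-a^2(|\delta|-|\delta_0|)+o(\ell)}$. Let $c_1=\min(a_2^2-a^2,\ a^2-a_1^2/(1-3\eta))>0$. From (10) and Step 3, in both cases,
$$\frac{\pi(\delta)}{\pi(\delta_0)}\le p^{o(\ell)-c_1(|D|+|U|)}\prod_{j\in O}p^{-a^2}e^{\xi_j^2/2}.$$
By (iv), the sum of the last product over sets $O$ of size $i$ is at most $(Lp^{-u})^i\le p^{-ui/2}$. There are at most $2^{k+s}=p^{o(\ell)}$ pairs $(D,U)$. Since $|D|+|U|+|O|\ge\ell/2$, the lemma follows. $\square$

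**Conclusion.** Let $\mathcal A=\{\delta:|\delta\triangle\delta_0|<\ell\}$. It does not contain $S$, so $\pi(\mathcal A)\to0$ by Theorem 2. Every edge leaving $\mathcal A$ ends in $\mathcal S$, and hence
$$\mathcal E(1_{\mathcal A})\le p\,\pi(\mathcal S)\le p^{1-c_2\ell}\pi(\delta_0).\tag{12}$$
In both cases $K\le p^{c_2\ell/2}$, provided $c_\star$ is small. Claim (a) follows from (12) and Proposition 3.

In (b) and (c), the initial law is at most $1/\pi(\delta_0)$ times the invariant law. The same bound then holds for the law of the whole trajectory. A chain as in (b) must visit $\mathcal S$ before leaving $\mathcal A$. It does so by time $K$ with probability at most $K\pi(\mathcal S)/\pi(\delta_0)\to0$.

In (c), a stationary step leaves $\mathcal A$ with probability at most $\mathcal E_G(1_{\mathcal A})\le\mathcal E(1_{\mathcal A})$, whatever the kernels $K_\delta$. By (12), the chain leaves $\mathcal A$ by time $K$ with probability at most $Kp^{1-c_2\ell}\to0$. $\square$

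## Appendix A. Proof of Theorem 2

We use only Section 4.1, and work on the event of Lemma 10. Let $\delta=S'\cup T$, with $S'\subseteq S$, $T\subseteq N$ and $|T|=k$. By Lemma 8(d),
$$M_\delta(z)\le(R\bar q\rho/2)^k\int M_{S'}(z-X_Tt)\,e^{-\rho\|t\|_1}dt .$$
Put $b=A_Tt$, so that $\|b\|_1\le\iota\|t\|_1$. By Lemma 8(a), $M_{S'}$ is standard Gaussian in the directions orthogonal to $X_S$. Hence $M_{S'}(z-X_Tt)\le e^{\chi_T^2/2}M_{S'}(z-X_Sb)$.

We now compare $S'$ with $S$ for the data $z-X_Sb$, whose signal is $\theta_\star-b$. First add the missing $j\in S$ with $|b_j|>\theta_{\min}/2$. There are at most $2\|b\|_1/\theta_{\min}$ of them, and each multiplies $M$ by at least $p^{-a^2-1}$.

After that, as long as some variable of $S$ is missing, (8) with the shifted signal gives
$$\|X_S'\hat\varepsilon\|_\infty\ge\frac{\theta_{\min}}{2\|G^{-1}\|_\infty}-\lambda .$$
By H3 and Lemma 9(a), some addition from $S$ then multiplies $M$ by at least $p$.

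Lemma 8(c) also gives $M_S(z-X_Sb)\le e^{\rho\|b\|_1}M_S(z)$. Since $\|G^{-1}\|_\infty\ge1$, we have $L/\theta_{\min}=o(\lambda)$. Altogether,
$$M_{S'}(z-X_Sb)\le p^{-|S\setminus S'|}\,e^{(\rho+o(\lambda))\|b\|_1}M_S(z).$$
If $r>0$ or $\iota=0$, the exponent is at most $(1+\iota)\rho\|t\|_1/2$. Integrating over $t$ yields
$$\frac{\pi(\delta)}{\pi(S)}\le p^{-|S\setminus S'|}\Big(\frac{2R\bar q}{1-\iota}\Big)^ke^{\chi_T^2/2}.$$
By (5), $1/\pi(S)\le(1+1/p)^s\sum_{k\ge0}(CRL^2p^{-u})^k\to1$. $\square$

## Appendix B. Proof of Proposition 3

By (3), the law $\varpi$ of $\delta$ given $\theta$ is a product measure. Its inclusion probabilities are at least $\alpha$, because $\psi_1\le\psi_0$. The mean conditional variance of $\varphi$ in coordinate $j$ is
$$V_j=\sum_{\delta\not\ni j}\frac{\varpi(\delta)\varpi(\delta+j)}{\varpi(\delta)+\varpi(\delta+j)}\big(\varphi(\delta+j)-\varphi(\delta)\big)^2 .$$
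The law of total variance and the Efron–Stein inequality (Boucheron et al. (2013), Theorem 3.1) give
$$p^{-1}\sum_jV_j\le\operatorname{Var}_\varpi(\varphi)\le\sum_jV_j .$$
Each weight in $V_j$ lies between $\alpha\varpi(\delta)$ and $\min(\varpi(\delta),\varpi(\delta+j))$. Now average over $\theta$. $\square$

## Appendix C. Proof of Corollary 7

Here $r=\kappa=0$. Apply case 2 of Theorem 6 with $\iota=0$, an exponent $\beta'\in(\beta,\min(\nu,1))$, and $B=\theta_{\star1}-\rho$ in the rescaled units. Then $X_1$ is orthogonal to the other columns, so $\mathcal C(X)=0$.

If $v$ has at most $\ell$ non-zero entries, then $\|P_Tv_N\|_2^2\ge(1-\ell/k)\|v_N\|_2^2$. Since $\ell\ge p^\beta$, parts (i) and (ii) of Lemma 13 give the isometry claim. This covers the sparse eigenvalues in H7 of AB. On the cone $\|v_N\|_1\le7|v_1|$ we have $\|Xv\|_2\ge|v_1|\ge\|v\|_2/8$, which is the rest of H7. $\square$

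## Appendix D. A technical lemma needed in the proof of Lemma 13

We use two standard facts. First, let $\mathsf G$ be an $m\times j$ matrix, $j\le m$, with i.i.d. $\mathbf N(0,1/m)$ entries. Then (Davidson and Szarek (2001), Theorem II.13)
$$\mathbb P\big(\text{some singular value of }\mathsf G\text{ differs from }1\text{ by more than }\sqrt{j/m}+x\big)\le2e^{-mx^2/2}.\tag{13}$$
Second, a 1-Lipschitz function of a standard Gaussian vector deviates from its mean by $x$ in a given direction with probability at most $e^{-x^2/2}$ (Boucheron et al. (2013), Theorem 5.6).

Amplifying a weak second moment bound by concentration is an idea of Frieze (1990). Choosing one column per block is the device of sparse regression codes (Venkataramanan et al. (2014)).

**Lemma 15.** *Let $k,m,\ell$ be as in Section 4.3, and set $n_0=\lceil(1+L)^{m/(2k)}\rceil$. Fix $\mathcal P\subseteq N$ with $|\mathcal P|\ge kn_0$. If the $E_j$, $j\in N$, are independent and uniform on the unit sphere of $\mathbb R^m$, then w.h.p. some $T\subseteq\mathcal P$ of size $k$ satisfies Lemma 13(ii).*

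*Proof.* Obtain $E$ by normalizing the columns of a matrix $E^0$ with i.i.d. $\mathbf N(0,1/m)$ entries. Choose $k$ disjoint blocks of size $n_0$ in $\mathcal P$, and let $T$ range over the sets with one element from each block.

Call $T$ *$C$-good* if $\big|\|E^0d\|_2-\|P_Td\|_2\big|$ is at most

- $CL^{-3/8}\|d\|_2$ for all $d$ supported on $T$, and
- $CL^{-1/8}\|d\|_2$ for all $d$ with at most $\ell$ non-zero entries outside $T$.

*First moment.* Define $\omega_T=\exp(-Lm\|E^0\mathbf 1_T\|_2^2/(2k))$, which has mean $(1+L)^{-m/2}$. Under the law tilted by $\omega_T$, the matrix $E^0$ is distributed as
$$\mathsf G\big(P_T+(1+L)^{-1/2}(I-P_T)\big),$$
where $\mathsf G$ has the original law. Apply (13) to the columns in $T$, with $x=L^{-3/8}$. Apply it also to each of the at most $p^\ell$ extensions of $T$ by $\ell$ columns, with $x=2L^{-1/8}$. We have $k/m\le L^{-3/4}$ and $\ell L\le mL^{-1/4}$. So for a suitable $C$, the set $T$ is $C$-good with tilted probability at least $1/2$. Therefore $Y=\sum_T\omega_T1\{T\text{ is }C\text{-good}\}$ satisfies
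$$\mathbb EY\ge\tfrac12n_0^k(1+L)^{-m/2}.$$

*Second moment.* If $|T\cap T'|=xk$, then
$$\mathbb E\,\omega_T\omega_{T'}=\big((1+L)^2-L^2x^2\big)^{-m/2}\le(1+L)^{-m+xm/2}.$$
The inequality holds at $x=0$ and $x=1$, and in between by concavity of $\log((1+L)^2-L^2x^2)$. For a uniform pair $(T,T')$, the overlap is binomial with parameters $k$ and $1/n_0$. Hence
$$\mathbb EY^2\le n_0^{2k}(1+L)^{-m}\Big(1+\frac{(1+L)^{m/(2k)}}{n_0}\Big)^k\le2^kn_0^{2k}(1+L)^{-m}.$$
It follows that $\mathbb P(Y>0)\ge2^{-k-2}$.

*Amplification.* Let $\mathsf d$ be $\sqrt m$ times the Frobenius distance from $E^0$ to the set $\{Y>0\}$. This is a 1-Lipschitz function of standard Gaussian variables, and it vanishes with probability at least $2^{-k-2}$. Concentration gives $\mathbb E\mathsf d\le C\sqrt k$, and then $\mathsf d\le C\sqrt k$ w.h.p. Since $\sqrt{k/m}\le L^{-3/8}$, w.h.p. some $T$ is $C$-good for $E^0$ itself, with a larger $C$.

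*Normalization.* Take $d$ to be a coordinate vector, and recall that $1/k\le L^{-1/2}$. We find $\|E^0_j\|_2=1+O(L^{-3/8})$ for $j\in T$, and $\|E^0_j\|_2=1+O(L^{-1/8})$ otherwise. So $T$ remains good for $E$ after enlarging $C$ again. Taking $d=\mathbf 1_T$, for which $P_Td=0$, completes the proof. $\square$

## References

Atchadé, Y. F. (2015). A Moreau-Yosida approximation scheme for a class of high-dimensional posterior distributions. arXiv:1505.07072.

Atchadé, Y. F. (2021). Approximate spectral gaps for Markov chain mixing times in high dimensions. *SIAM J. Math. Data Sci.* **3**. arXiv:1903.11745.

Atchadé, Y. and Bhattacharyya, A. (2018). Regularization and computation with high-dimensional spike-and-slab posterior distributions. Preprint, March 2018.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Castillo, I., Schmidt-Hieber, J. and van der Vaart, A. (2015). Bayesian linear regression with sparse priors. *Ann. Statist.* **43** 1986–2018.

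Chang, H. and Zhou, Q. (2024). Dimension-free relaxation times of informed MCMC samplers on discrete spaces. arXiv:2404.03867.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. I, 317–366.

Frieze, A. M. (1990). On the independence number of random graphs. *Discrete Math.* **81** 171–175.

Han, T. S. (1978). Nonnegative entropy measures of multivariate symmetric correlations. *Inform. and Control* **36** 133–156.

Jiang, Q. (2023). From estimation to sampling for Bayesian linear regression with spike-and-slab prior. arXiv:2307.05558.

Kumar, S., Sarkar, P., Tian, K. and Zhu, Y. (2025). Spike-and-slab posterior sampling in high dimensions. arXiv:2503.02798.

Kumar, S., Sarkar, P., Tian, K. and Zhu, Y. (2026). High-magnetization sampling at low temperatures: Ising models and Bayesian sparse linear regression. arXiv:2609.08873.

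Montanari, A. and Wu, Y. (2024). Provably efficient posterior sampling for sparse linear regression via measure decomposition. arXiv:2406.19550.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34** 335–343.

Venkataramanan, R., Joseph, A. and Tatikonda, S. (2014). Lossy compression via sparse linear regression: performance under minimum-distance encoding. *IEEE Trans. Inform. Theory* **60** 3254–3264.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory* **55** 2183–2202.

Yang, Y., Wainwright, M. J. and Jordan, M. I. (2016). On the computational complexity of high-dimensional Bayesian variable selection. *Ann. Statist.* **44** 2497–2532.

Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. *J. Mach. Learn. Res.* **7** 2541–2563.

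Zhou, Q., Yang, J., Vats, D., Roberts, G. O. and Rosenthal, J. S. (2022). Dimension-free mixing for high-dimensional Bayesian variable selection. *J. R. Stat. Soc. Ser. B* **84** 1751–1784.
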